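\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\dist{{\rm dist}}
\def\bl{\rule[-1mm]{2.4mm}{2.4mm}}
\newtheorem{thrm}{\bf Theorem}
\newtheorem{lmm}{\bf Lemma}
\newtheorem{rmk}{\bf Remark}
\newtheorem{dfn}{\bf Definition}

\begin{document}
\title{Complexity of the Global Optimization Problem\\ for Multiband Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The approximation problem for a filter with $m$ bands splits into $2^{m-2}$ Stiefel classes. The equiripple property recognizes the optimum inside a class, but does not tell which class is the best. We show that the classes need not be enumerated. For rational band edges, a filter of the prescribed degree whose deviation is within the factor $1+\varepsilon$ of the global minimum can be found in time $N^{O(\log^2(N/\varepsilon))}$, where $N$ is the degree plus the length of the input. The exact problem is NP-hard. Under the Exponential Time Hypothesis, the exponent $2$ in this bound cannot be lowered uniformly in $\varepsilon$, and time $N^{o(\log N)}$ is not enough even to name a class within the factor $m^{1-\gamma}$ of the best one, for any fixed $\gamma>0$.
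\end{abstract}

\section*{Introduction}
A multiband electrical filter has to transmit some frequency bands and suppress others. Its synthesis asks for a real rational function of given degree which is as small as possible on the passbands compared with its size on the stopbands. For two bands this is the third Zolotar\"ev problem, solved in 1877.

For $m$ bands the competing functions fall into $2^{m-2}$ topological classes, which go back to E.~Stiefel. The problem inside one class is well understood: A.~Bogatyr\"ev \cite{B21} gave a projectively invariant theorem on the uniqueness of the solution and its characterization by alternation. A designer, however, wants the best filter over all classes, and an alternation set certifies nothing about the other classes. For the 55 bands of the example displayed in \cite{B21} there are $2^{53}$ of them. Is this enumeration unavoidable, or is there a rule which selects the right class?

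We show that the enumeration can be avoided, but that under a standard hypothesis no rule of polynomial complexity exists. To reach the global optimum within any fixed relative error, on an input of size $N$,
$$
N^{O(\log^2N)}\ \ \mbox{operations are enough},\qquad N^{o(\log N)}\ \ \mbox{operations are not}.
$$
The second statement assumes the Exponential Time Hypothesis, and it remains true for an error factor almost as large as the number of bands. We also prove that the exact problem is NP-hard.

Both bounds treat the zeros and poles of the filter as integer electric charges. The Stiefel signs then disappear from the problem, and two parts of the frequency axis interact through a potential which is described by few digits. This gives the algorithm. In the opposite direction, suitable bands force the charges to move in large groups, and the potential of such groups carries enough information to verify a Boolean formula.

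\section{The problem and the results}
\subsection{Setting}
Let $E=E^+\sqcup E^-\subset\mathbb R$ be a union of $m$ disjoint nondegenerate segments, the passbands $E^+\ne\emptyset$ and the stopbands $E^-\neq\emptyset$. For $n\ge1$ put
$$
\Delta(R):=\frac{\max_{E^+}|R|}{\min_{E^-}|R|},\qquad
\Delta_n(E):=\inf\{\Delta(R):\ R\in\mathbb R(x),\ \deg R\le n\}.
$$
Poles between the bands are allowed. This is the minimal deviation setting of \cite{B21}. If $\Delta_n(E)=\theta^2$, then the error $\mu$ in the fourth Zolotar\"ev problem is given by $1/\mu=(\theta+1/\theta)/2$, and the extremal cross ratio of the projective setting is $\mu^{-2}$.

\begin{dfn}
Let $\sigma$ assign a sign to each band. The Stiefel class $\sigma$ consists of the fractions $P/Q$ with $\deg P,\deg Q\le n$, such that $\sigma Q>0$ on $E^+$ and $\sigma P>0$ on $E^-$. The infimum of $\Delta$ over this class is denoted by $\Delta_n(E,\sigma)$.
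\end{dfn}
Thus $\Delta_n(E)=\min_\sigma\Delta_n(E,\sigma)$. Up to changing the signs of $P$ and $Q$, there are $2^{m-2}$ classes.

Throughout, the band edges are rational and $L$ is their total number of binary digits. The \emph{size} of the problem is $N:=n+L$. When a rational accuracy $0<\varepsilon\le1/2$ is part of the input, its number of digits is added to $N$. Algorithms are deterministic and time is counted in bit operations.

\subsection{Historical remarks}
The two-band problem was solved by Zolotar\"ev \cite{Zol}. The classes were introduced by Stiefel \cite{Sti} and by Amer and Schwarz \cite{AS}. Gonchar \cite{Gon} found the limit of $\Delta_n^{1/n}$ for fixed $E$. Alternation criteria for solutions with defect were proposed by Malozemov \cite{Malo} and corrected by Bogatyr\"ev \cite{B21}. The Chebyshev Ansatz \cite{B10,BGL} represents the local optima by abelian integrals, and the three-band case has recently been worked out in detail \cite{B24,BG}.

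The methods known to us which guarantee the global optimum, such as the linear programming iteration of \cite{LSBN}, deal with one array of signs at a time. The algorithm of Trefethen and Wilber \cite{TW} for the complex Zolotar\"ev problem is fast but has no such guarantee. We know of no earlier subexponential upper bound, and of no hardness result, for the filter problem. The closest result is the NP-hardness of scalar $H_\infty$ rational approximation \cite{Hinf}. It concerns a different problem and does not exclude approximation within a fixed factor.

Several of our tools are borrowed. The algorithm combines the multipole expansions of Greengard and Rokhlin \cite{GR} with dynamic programming on a shifted dyadic tree, as in Arora \cite{Ar}. Encoding a partition problem in unknown signs is familiar from real phase retrieval \cite{FMNW}. Reductions of size $2^{O(\sqrt\nu)}$ from formulas of size $\nu$ are the usual source of quasi-polynomial lower bounds \cite{AIM}.

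\subsection{Three theorems}
\begin{thrm}\label{T1}
There is an algorithm which, given $E$, $n$ and $\varepsilon$, finds a function $R\in\mathbb Q(x)$ with
$$
\deg R\le n,\qquad \Delta(R)\le(1+\varepsilon)\Delta_n(E),
$$
in time $N^{O(\log^2(N/\varepsilon))}$.
\end{thrm}
The degree is not relaxed, and the error is relative, however small $\Delta_n(E)$ may be. Nothing is assumed about the widths or the order of the bands.

The lower bounds hold for an easier task. We say that an algorithm \emph{solves the problem within the factor} $K$ if it returns an array $\sigma$ with $\Delta_n(E,\sigma)\le K\Delta_n(E)$. A function with $\Delta(R)\le K\Delta_n(E)$ provides such an array at once. The Exponential Time Hypothesis (ETH) is used in the following form \cite{IPZ}: satisfiability of 3-CNF formulas with $\nu$ clauses cannot be decided in time $2^{o(\nu)}$.

\begin{thrm}\label{T2}
1. Given $E$, $n$ and a rational $\theta$, it is NP-hard to decide whether $\Delta_n(E)\le\theta^2$.\\
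2. Under ETH, no algorithm solves the problem within the factor $1+\varepsilon$, for all $\varepsilon$, in time $\exp(N^{o(1)}+o(\log^2(1/\varepsilon)))$, or in time $N^{O(\log^{2-\gamma}(N/\varepsilon))}$ with a fixed $\gamma>0$.
\end{thrm}
By the first part, unless NP${}={}$coNP, the inequality $\Delta_n(E)>\theta^2$ has no system of certificates which can be checked in polynomial time. In this sense the equiripple criterion has no global counterpart.

\begin{thrm}\label{T3}
Fix $0<\gamma<1$. Under ETH, no algorithm solves the problem within the factor $m^{1-\gamma}$ in time $N^{o(\log N)}$. The same is true for any constant factor.
\end{thrm}

\section{Filters as systems of charges}
Put $W:=N/\varepsilon$. After clearing denominators, the band edges are integers of modulus at most $2^L$. Fix a small absolute constant $c>0$ and powers of two $\eta$, $\tau$ with
$$
c\varepsilon/2<n\eta\le c\varepsilon,\qquad \eta^2/2<n^3\tau\le\eta^2 .
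$$

\subsection{Local scale and the grid}
For $z\in\mathbb C$ let $\ell(z)$ be the second smallest of the distances from $z$ to the $2m$ band edges. The function $\ell$ is 1-Lipschitz and $\ell\ge1/2$. If $x$ lies in a band $I$, then $\ell(x)\le|I|$, and all other bands are at distance at least $\ell(x)$ from $x$.

Let $G$ consist of the points $e+2^j\tau(a+ib)$, where $e$ is an edge and $j,a,b$ are integers with
$$
-1\le j\le L+1+\log_2(1/\eta),\qquad |a|,|b|\le2/\tau .
$$
Then $|G|=W^{O(1)}$. We round a point $z$ with $|z|\le2^L/\eta$ to $G$ as follows. Take a nearest edge $e$, take $j$ with $2^j\le\ell(z)<2^{j+1}$, and round both coordinates of $z-e$ towards zero to multiples of $2^j\tau$. This commutes with conjugation. A point $x\in E$ stays in its band and moves by at most $\tau\ell(x)$.

The \emph{test points} are $X^\pm:=G\cap E^\pm$, $X:=X^+\cup X^-$. The \emph{sites} are the points of $Z:=G+\tau/4$. Rounding and then adding $\tau/4$ takes $z$ to a site at distance at most $2\tau\ell(z)$. Sites are at least $\tau/4$ away from test points, so $\ln|x-z|=O(N)$ for $x\in X$, $z\in Z$.

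\begin{dfn}
A fraction $P/Q$ is $t$-regular if $|x-z|\ge t\ell(x)$ whenever $Q(z)=0$, $x\in E^+$, or $P(z)=0$, $x\in E^-$. A grid function is a ratio of monic real polynomials of degree at most $n$, with all roots in $Z$, which satisfies these inequalities for $t=2\eta$ at the test points $x$.
\end{dfn}
By rounding $x\in E$ one sees that every grid function is $\eta$-regular.

\begin{lmm}\label{markov}
Let $R=P/Q$ be $\eta$-regular, where $P,Q\in\mathbb C[x]$ have degree at most $n$. For every root $z$ of $PQ$ and every $x\in E^+$,
\be\label{loc}
\left|\frac{R(x)}{x-z}\right|\le\frac{8n^3}{\eta\,\ell(x)}\,\|R\|,\qquad \|R\|:=\max_{E^+}|R|.
\ee
\end{lmm}
Proof. For a root of $Q$ this follows from regularity. Let $P(z)=0$. Take a segment $J\ni x$ of length $\eta\ell(x)/(2n)$ inside the band. On $J$ we have $|Q|\le(1+\frac1{2n})^n|Q(x)|$, hence $|P|\le2\|R\|\,|Q(x)|$. Let $z_0$ be the point of $J$ nearest to $z$, and put $\tilde P(y):=P(y)(y-z_0)/(y-z)$. Then $|\tilde P|\le|P|$ on $J$ and $\tilde P(z_0)=0$. By Markov's inequality,
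$$
\left|\frac{P(x)}{x-z}\right|=\left|\frac{\tilde P(x)}{x-z_0}\right|\le\max_J|\tilde P'|\le\frac{2n^2}{|J|}\max_J|P| .
$$
This gives \eqref{loc}. ~~\bl

\begin{lmm}\label{grid}
1. For every real $R$ of degree at most $n$ there is a grid function $R_*$ with $\Delta(R_*)\le e^{O(n\eta)}\Delta(R)$.\\
2. Every grid function satisfies $\Delta(R)\le e^{O(n\eta)}\max_{X^+}|R|/\min_{X^-}|R|$.
\end{lmm}
Proof. 1) We may assume that $\Delta(R)<\infty$ and that the fraction is irreducible.

First we make $R$ $4\eta$-regular. Suppose a pole $p$ has $|x_0-p|<4\eta\ell_0$, where $x_0$ lies in a passband $I$ and $\ell_0:=\ell(x_0)$. If $p$ is not real, move $p$ and $\bar p$ vertically away from the axis by $10\eta\ell_0$. If $p$ is real, then $p\notin I$, and we move it away from $I$ by the same amount. Its distances to the points of $I$ increase, and its distances to the points of the other bands change by a factor $1+O(\eta)$. So $\Delta$ grows by at most such a factor.

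The new pole $p'$ is in a regular position. Indeed, let $x\in E^+$. If $|x-x_0|<\ell_0$, then $x\in I$ and $|x-p'|\ge10\eta\ell_0\ge4\eta\ell(x)$. Otherwise $|x-p'|\ge|x-x_0|/2\ge\ell(x)/4$. Zeros are treated in the same way, by passing to $1/R$.

Next we delete all zeros and poles with $|z|>2^L/\eta$. Each deletion changes $\Delta$ by a factor $1+O(\eta)$.

Finally we move the remaining roots to sites, one at a time. Let $x\in E^+$. A pole $p$ has $\ell(p)\le\ell(x)+|x-p|\le2|x-p|/\eta$, so its move changes $|x-p|$ by a relative amount at most $4\tau/\eta\le4\eta$. The move of a zero $z$ changes $R(x)$ by at most
$$
2\tau\ell(z)\left|\frac{R(x)}{x-z}\right|\le2\tau\left(\frac{8n^3}\eta+1\right)\|R\|\le18\eta\|R\| ,
$$
by \eqref{loc}. The same estimates hold for $1/R$ on $E^-$. All intermediate fractions are $3\eta$-regular. The last one is real, and up to a constant factor it is a grid function.

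2) Summing \eqref{loc} over the roots gives $|R'(x)|\le16n^4\|R\|/(\eta\ell(x))$ on $E^+$. Round a maximum point of $|R|$ on $E^+$ to a test point. The value of $|R|$ drops by at most $32n^4\tau\|R\|/\eta\le32n\eta\|R\|$. The same argument applies to $1/R$ on $E^-$. ~~\bl

\subsection{Blocks and their potentials}
From now on we keep only the sites with ${\rm Im}\,z\ge0$. A grid function in lowest terms is the same as a system of integer \emph{charges} $q_z$, positive for zeros and negative for poles, with
$$
U(x):=\ln|R(x)|=\sum_zq_z\ln|x-z| .
$$
The charges of nonreal sites are even, and each site has a known set of permitted signs. Apart from these conditions on single sites, the only restrictions are $\sum q_z^+\le n$ and $\sum q_z^-\le n$, where $q^\pm:=\max(\pm q,0)$.

Give a site $z$ two real \emph{marks}, $z':={\rm Re}\,z$ and $z'':={\rm Re}\,z+{\rm Im}\,z$. For real $x$,
\be\label{marks}
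\sqrt2\,|x-z|\ge\max(|x-z'|,|x-z''|).
\ee
All marks and test points are multiples of $\tau/4$ and lie in $(-2^h,2^h)$, where $h=O(N)$.

Let $T$ be odd. A \emph{shift} is a number $\omega=2^{h+2}t/T$ with an integer $t\in[T/4,3T/4]$. The interval $[\omega-2^{h+2},\omega)$ contains all marks and test points. Bisect it repeatedly into half-open \emph{cells}, down to the length $\tau/4$. There are $O(N)$ levels.

Call the shift \emph{good} for a system of charges if, for every cell $I$, the marks of the nonzero charges are at distance at least $|I|/T$ from the ends of $I$. Since $T$ is odd, distinct $t$ give distinct multiples of $1/T$ as the values of $\omega/|I|$ modulo 1. So one mark and one level exclude at most two values of $t$. There are at most $4n$ such marks. Hence we can fix $T=O(N^2)$ so that every system of charges has a good shift.

The \emph{block} of a cell $I$ consists of the test points in $I$ and the sites with both marks in $I$. A smallest cell has at most one element in its block. The block of a larger cell is assembled by uniting the blocks of its two halves and then adjoining the remaining sites one by one. Empty sets are discarded. All these sets form a binary tree with $W^{O(1)}$ nodes, whose leaves are the single sites and test points.

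For a node $C$ let $U_C:=\sum_{z\in C}q_z\ln|x-z|$. Its \emph{inner potential} is $U_C$ restricted to $X\setminus C$. Its \emph{outer potential} is $U-U_C$ restricted to $X\cap C$. Put $\delta:=\eta/|X\cup Z|$.

\begin{lmm}\label{lists}
For each shift and each node $C$, one can compute in time $N^{O(\log^2W)}$ a list of rational-valued functions on $X\setminus C$, and another on $X\cap C$, with the following property. For every system of charges for which the shift is good, the inner and the outer potentials of $C$ are uniformly within $\delta$ of members of these lists.
\end{lmm}
Proof. A leaf is trivial: we list either the possible charges of a site, or the multiples of $\delta$ of modulus $O(nN)$. Let $C$ be another node, formed in assembling the block of a cell $I$ with midpoint $x_I$. Then $X\cap C=X\cap I$.

If $z\in C$ is charged and $x\notin I$, then $|x-z|\ge\dist(x,I)+|I|/T$. If $z\notin C$ is charged and $I'$ is a half of $I$, then $z$ has a mark outside $I'$. For $x\in I'$, \eqref{marks} then gives $\sqrt2|x-z|\ge\dist(x,\partial I')+|I'|/T$.

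Subdivide the segment $|x-x_I|\le4|I|$ geometrically towards the ends and the midpoint of $I$, stopping at a length of order $|I|/T$. We get $O(\log N)$ pieces $J$ such that the charges producing the relevant potential on $J$ are at distance at least $|J|$ from the midpoint $x_J$. On $J$ this potential equals
$$
a_0+\sum_{j\ge1}a_j\left(\frac{2(x-x_J)}{|J|}\right)^j,\qquad |a_j|\le2n\,2^{-j}\quad(j\ge1),
$$
and $a_0=O(nN)$ if $J$ contains a test point. For $|x-x_I|\ge4|I|$ we use the fact that the sites of $C$ lie within $2|I|$ of $x_I$. There the inner potential equals
$$
a_0\ln|x-x_I|+\sum_{j\ge1}a_j\left(\frac{4|I|}{x-x_I}\right)^j,
$$
with an integer $|a_0|\le n$ and the same bound on $a_j$.

To reach the accuracy $\delta=W^{-O(1)}$, it is enough to keep $O(\log W)$ terms of each series, and to round the coefficients and the logarithms to $O(\log W)$ digits. This leaves $W^{O(\log W)}$ possibilities on each of $O(\log N)$ pieces. We list all their combinations. ~~\bl

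\section{Proof of Theorem \ref{T1}}
{\bf 1. The algorithm.} We try all shifts, and all pairs $\alpha,\beta$ of multiples of $\delta$ of modulus $O(nN)$. A \emph{label} of a node $C$ consists of functions $f_C$, $g_C$ from its inner and outer lists and of integers $0\le n_C^\pm\le n$. A labeling of the tree is \emph{consistent} if the following conditions hold.
\begin{itemize}
\item At a site $z$, for some permitted charge $q_z$, we have $n^\pm=q_z^\pm$, and $f$ is the listed $\delta$-approximation of $q_z\ln|x-z|$.
\item At a test point $x$ we have $f=0$ and $n^\pm=0$. Moreover $g(x)\le\alpha$ if $x\in X^+$, and $g(x)\ge\beta$ if $x\in X^-$.
\item At the root, $g=0$.
\item If $C$ has children $C_1$, $C_2$, then $n_C^\pm=n_{C_1}^\pm+n_{C_2}^\pm$,
$$
|f_C-f_{C_1}-f_{C_2}|\le3\delta\ \mbox{ on }X\setminus C,\qquad
|g_{C_1}-g_C-f_{C_2}|\le3\delta\ \mbox{ on }X\cap C_1,
$$
and the last inequality also holds with $C_1$ and $C_2$ interchanged.
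\end{itemize}
Going from the leaves to the root, we mark those labels of each node which extend consistently to its subtree. This finds a consistent labeling, if there is one, in time polynomial in $W$ and the lengths of the lists. Among all trials we take a consistent labeling with the least $\alpha-\beta$, and output the grid function defined by its charges. The total time is $N^{O(\log^2W)}$.

{\bf 2. A good labeling exists.} Take any grid function $R_*$ and a shift which is good for it. Label every node by the $\delta$-approximations of its true potentials and by its true numbers of zeros and poles. This labeling is consistent for some $\alpha,\beta$ with $\alpha-\beta\le\ln\Delta(R_*)+4\delta$. By Lemma \ref{grid}, the least value found satisfies $\alpha-\beta\le\ln\Delta_n(E)+O(n\eta)$.

{\bf 3. Every consistent labeling gives a good filter.} Let $U$ be the potential of its charges. Induction from the leaves gives $|f_C-U_C|\le4\delta|C|-3\delta$ on $X\setminus C$. So in passing from $C$ to $C_1$, the error of $g$ as an approximation of the outer potential grows by at most $4\delta|C_2|$. The siblings met along a path from the root are disjoint. Hence $|g(x)-U(x)|\le4\eta$ at every test point, and
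$$
\max_{X^+}U-\min_{X^-}U\le\alpha-\beta+8\eta .
$$
By the second part of Lemma \ref{grid}, the output has $\Delta(R)\le e^{O(n\eta)}\Delta_n(E)$. For small $c$ this factor is at most $1+\varepsilon$. ~~\bl

\section{Masks and dipoles}
The lower bounds rest on two auxiliary problems. The notation of the last two sections is now released.

\subsection{From a mask to a set of bands}
\begin{dfn}
A mask consists of nonempty finite sets of nodes $V^+,V^-\subset\mathbb Q$, which may overlap, of positive rational bounds $b_\xi$ $(\xi\in V^+)$ and $a_\xi$ $(\xi\in V^-)$, and of an integer $n\ge\max|V^\pm|$. A $\kappa$-fit is a pair of real polynomials $(p,q)\neq(0,0)$ with $\deg p\le n-|V^+|$, $\deg q\le n-|V^-|$ and
$$
|p(\xi)|\le\kappa b_\xi|q(\xi)|\ \mbox{ on }V^+,\qquad a_\xi|q(\xi)|\le\kappa|p(\xi)|\ \mbox{ on }V^- .
$$
An exact fit is a $1$-fit such that $q$ has no zeros on $V^+$ and $p$ has none on $V^-$.
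\end{dfn}

We use three standard facts about a rational system of linear inequalities of size $S$ \cite[Chapters 10 and 13]{Sch}. Its solvability can be decided in time $S^{O(1)}$. If it is solvable, it has a solution of size $S^{O(1)}$. If it is not, it stays unsolvable when the inequalities are relaxed by $2^{-S^{O(1)}}$; this is the previous fact applied to the Farkas alternative.

\begin{lmm}\label{mask}
Let a mask and a rational $\kappa>1$ have total size $S$, with $n$ counted in unary. In time $S^{O(1)}$ one can construct a set $E$ of $|V^+|+|V^-|$ bands and a rational $\delta>0$ with the following properties.\\
1. If there is an exact fit, then $\Delta_n(E)<\min(\kappa,2)\,\delta^2$.\\
2. If $\Delta_n(E,\sigma)<\kappa^2\delta^2$, then there is a $\kappa$-fit, and it can be found from $\sigma$ in time $S^{O(1)}$.
\end{lmm}
Proof. Put $\eta:=2^{-S^c}$ and $\delta:=2^{-S^{c'}}$, with integer constants $1\ll c\ll c'$. We write $C$ for quantities bounded by $2^{S^{O(1)}}$ independently of $c'$, and $C_0$ for those bounded independently of $c$ as well. We may assume $C\delta\le\eta$. Let $\xi':=\xi+\eta$ and
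$$
A(x):=\prod_{V^+}(x-\xi),\qquad B(x):=\prod_{V^-}(x-\xi') .
$$
The passbands have centers $\xi\in V^+$. The stopbands have centers $\xi'$ with $\xi\in V^-$. Their radii are, respectively,
$$
\delta\,\frac{|B(\xi)|}{b_\xi|A'(\xi)|}\qquad\mbox{and}\qquad\delta\,\frac{a_\xi|A(\xi')|}{|B'(\xi')|}.
$$
For large $c'$ the bands are disjoint.

1) Scale an exact fit so that $|q|\ge1$ on $V^+$ and $|p|\ge1$ on $V^-$. Once the signs of these values are fixed, all conditions are linear. So there is such a fit with coefficients bounded by $C_0$. The function $R:=pA/(qB)$ has degree at most $n$. By the choice of the radii, $|R|\le\delta(1+C_0\eta)$ on $E^+$ and $|1/R|\le\delta(1+C_0\eta)$ on $E^-$. Since $\kappa-1\ge2^{-S}$, this is enough for large $c$.

2) Multiplying $P$ and $Q$ by positive constants, we find a fraction of the class $\sigma$ with
\be\label{PQ}
|P|\le\kappa\delta\,\sigma Q\ \mbox{ on }E^+,\qquad|Q|\le\kappa\delta\,\sigma P\ \mbox{ on }E^-,
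\ee
such that the largest coefficient of the pair has modulus 1. Divide with remainder: $P=Ap+P_1$, $Q=Bq+Q_1$. The remainders interpolate $P$ and $Q$ at the centers of the passbands and of the stopbands, respectively. By \eqref{PQ} their coefficients are bounded by $C\delta$. Hence the largest coefficient of $(p,q)$ has modulus between $1/C$ and $C$.

Let the passband at $\xi$ have radius $\delta\rho$. The values of $P$ at its two ends differ by $2\delta\rho A'(\xi)p(\xi)+O(C\delta^2)$. By \eqref{PQ}, the modulus of this difference is at most $2\kappa\delta\,\sigma B(\xi)q(\xi)+C\delta^2$. The stopbands are treated in the same way. We obtain
$$
|p(\xi)|\le\kappa b_\xi\,\sigma^+_\xi q(\xi)+C\delta\quad(\xi\in V^+),\qquad
a_\xi|q(\xi')|\le\kappa\,\sigma^-_\xi p(\xi')+C\delta\quad(\xi\in V^-),
$$
where the signs $\sigma^\pm_\xi$ are determined by $\sigma$ and the signs of $B(\xi)$, $A(\xi')$.

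Normalize $(p,q)$ so that its largest coefficient is $\pm1$, and replace $\xi'$ by $\xi$. The errors become at most $C_0\eta$. The same inequalities without error terms, together with the condition that this coefficient equals $\pm1$, form a linear system. Its size is polynomial in $S$ and does not depend on $c$ or $c'$. For large $c$ it is therefore solvable. Any solution is a $\kappa$-fit, and we find one by trying each coefficient and each sign. ~~\bl

\begin{rmk}\label{decide}
Suppose a mask is known either to have an exact fit or to have no $\kappa$-fit. By Lemma \ref{mask}, solving the filter problem for $E$ within the factor $\max(\kappa,\kappa^2/2)$ decides which case holds, in additional time $S^{O(1)}$.
\end{rmk}

\subsection{From a formula to a system of dipoles}
\begin{dfn}
A dipole system consists of distinct rational points $x_1,\dots,x_B$, positive rational weights $w_1,\dots,w_B$, and a finite set $Y$ of further rational points. For $s\in\{\pm1\}^B$ put
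$$
f_s(x):=\sum_{i=1}^B\frac{s_iw_i}{x-x_i}.
$$
The system is balanced if $\max_Y|f_s|\le1$ for some $s$. It is frustrated if $\max_Yf_s-\min_Yf_s\ge5$ for every $s$.
\end{dfn}

The next lemma packs about $k^2$ Boolean variables into a system whose numbers have only $O(k)$ digits. It uses the following form of Vinogradov's theorem. \emph{For large $k$, every odd $h\in[3k,4k]$ has at least $c_0k^2/\log^3k$ representations}
\be\label{vino}
h=p_1-p_2+p_3
\ee
\emph{with primes $p_1,p_2,p_3\in[3k,4k]$, where $c_0>0$ is absolute.} This is the case of the forms $n_1$, $n_3$, $n_1+n_3-h$ in \cite[Corollary 1.7]{GT}. The relevant region has area at least $k^2/2$, and the local factors are $2$ at $p=2$ and at least $1-(p-1)^{-2}$ at odd $p$.

\begin{lmm}\label{dip}
1. Given positive integers $v_i$ of total length $k$, one can build in polynomial time a dipole system which is balanced if $\sum\pm v_i=0$ for some signs, and frustrated otherwise.\\
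2. Given a 3-CNF formula with $\nu$ clauses, one can build in time $k^{O(k)}$, where $k\asymp\sqrt\nu$, a dipole system which is balanced if the formula is satisfiable, and frustrated otherwise.\\
In both cases there are $O(k^2)$ points, and each point and weight has $O(k)$ digits.
\end{lmm}
Proof. {\bf 0. Placing the dipoles.} Take two disjoint sets of integers, called \emph{senders} and \emph{receivers}. Suppose that each receiver $y$ has an equation in unknown signs,
\be\label{Phi}
\Phi_y(s):=\sum_{i\ {\rm global}}\frac{s_iu_i}{y-t_i}+\sum_{i\ {\rm local\ at}\ y}s_iv_i=0 .
\ee
Here a global unknown belongs to a sender $t_i$, and a local unknown occurs in one equation only. Suppose that there are $O(k^2)$ unknowns and receivers, that all $D\Phi_y(s)$ are integers for some positive integer $D$, and that all the numbers involved have $O(k)$ digits.

Let $\epsilon:=2^{-Ck}$ with a large constant $C$. A global unknown gets the point $x_i=t_i+i\epsilon$ and the weight $6Du_i$. A local one gets the point $x_i=y-i\epsilon$ and the weight $6Di\epsilon v_i$. Zero weights are dropped, and the signs of the weights are absorbed in $s_i$. Let $Y$ consist of the receivers and the point $1/\epsilon$. For all $s$ and all receivers $y$,
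$$
|f_s(y)-6D\Phi_y(s)|\le1/2,\qquad|f_s(1/\epsilon)|\le1/2 .
$$
So the dipole system is balanced if \eqref{Phi} is solvable, and frustrated otherwise. One receiver with only local unknowns gives part 1. For part 2 it remains to convert the formula to the form \eqref{Phi}.

{\bf 1. Linear equations.} Let a sign $s_0$ stand for ``true''. A clause with literals $l_1,l_2,l_3$ becomes the equation $l_1+l_2+l_3+a+b=s_0$, with two new signs $a,b$. Give each occurrence of an unknown its own copy, and join the copies by a chain of equalities. We get $O(\nu)$ homogeneous equations with coefficients $\pm1$, solvable in signs exactly when the formula is satisfiable. Each equation has at most 6 terms, and each unknown occurs in at most 3 equations.

{\bf 2. Routing along primes.} Let $k$ be even, and let $\cal P$ be the set of primes in $[3k,4k]$. The senders are the even integers in $[-k,2k]$. The receivers are the odd integers in $[3k,5k]$. Then $0<y-t\le6k$, so a prime $p\in\cal P$ divides $y-t$ only when $y-t=p$. In this case we call $(t,y)$ a \emph{link}.

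Let $r:=\lfloor ck\rfloor$ with a small constant $c$, and let $k$ be a large enough multiple of $\sqrt\nu$. Distribute the unknowns among the senders $0,2,\dots,2r-2$, at most $r/20$ to each. Assign the equations one by one to the $r$ receivers $3k+2r-1,\dots,3k+4r-3$, so that two equations using unknowns of a common sender go to different receivers. This is possible because an equation conflicts with at most $6\cdot3\cdot r/20<r$ others. Now each pair $(t,y)$ carries at most 6 occurrences of unknowns, and the differences $h=y-t$ are odd numbers in $[3k,3k+4r]$.

For each such $h$ choose a representation \eqref{vino} uniformly and independently. By the prime number theorem, a given prime belongs to $O(ck^2/\log^2k)$ triples of $\cal P$ with $p_1-p_2+p_3\in[3k,3k+4r]$. So the expected number of chosen triples containing it is $O(c\log k)$. For small $c$, Chernoff's bound shows that this number exceeds $\frac1{20}\log_2k$ with probability at most $k^{-2}$. Hence there is a choice in which no prime exceeds this bound. We find one by exhaustive search in time $k^{O(k)}$.

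Consider an occurrence of an unknown $s$ of the sender $t$ in an equation of the receiver $y$, and let $(p_1,p_2,p_3)$ be the triple chosen for $y-t$. Replace this occurrence by a new unknown $\tilde s$ of the sender $t+p_1-p_2$. Add the equation $s-\tilde s=0$ at the receiver $t+p_1$. After all these replacements, every occurrence lies on a link.

A link, a value of $h$ and a position in the triple together determine the original pair $(t,y)$. So a link carries at most $6\cdot3\cdot\frac1{20}\log_2k<\log_2k$ occurrences. In particular, a receiver has $O(k)$ occurrences and $O(k)$ equations.

{\bf 3. One equation for each receiver.} All the unknowns introduced so far are global. Number the occurrences $o$ on each link by $e(o)=0,1,\dots$, and let $p(o)$ be the length of the link. Put
$$
\Pi:=\prod_{p\in\cal P}p,\qquad\Lambda:={\rm lcm}(1,\dots,6k).
$$
Both numbers are $2^{O(k)}$. By the Chinese remainder theorem, choose $0\le u_i<\Pi$ so that for each $p\in\cal P$
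$$
u_i\equiv\sum2^{e(o)}\pmod p,
$$
where the sum is over the occurrences of $s_i$ on the link $(t_i,t_i+p)$.

For each occurrence $o$ at $y$, of an unknown $s_{i(o)}$, introduce a local sign $s'_o$. Define the integer
$$
F_y:=\Lambda\left(\sum_i\frac{s_iu_i}{y-t_i}-\sum_{o\ {\rm at}\ y}\frac{2^{e(o)}s'_o}{p(o)}\right).
$$
Each $p\in\cal P$ divides $\Lambda$ exactly once, and
$$
F_y\equiv\frac\Lambda p\sum_{o\ {\rm at}\ y,\ p(o)=p}2^{e(o)}(s_{i(o)}-s'_o)\pmod p .
$$
Half of the last sum is an integer of modulus less than $k<p$, and it vanishes only if all its terms do. Hence $\Pi$ divides $F_y$ exactly when $s'_o=s_{i(o)}$ for all $o$ at $y$.

Let $l_1,l_2,\dots$ be the linear forms of the equations at $y$, evaluated on the local signs $s'_o$. Put $G_y:=\sum_{j\ge1}16^{-j}l_j$. Since $|l_j|\le6$, we have $|G_y|<1$, and $G_y=0$ only if all $l_j=0$.

Finally, with new local signs $\varsigma$, $\varsigma_j$, put $H_y:=\frac12(\varsigma+\sum_{j=0}^J2^j\varsigma_j)$. Its values are exactly the integers of modulus at most $2^J$. We take $J=O(k)$ such that $|F_y|\le2^J$ always. The equation
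$$
\Phi_y:=(F_y+G_y+\Pi H_y)/\Lambda=0
$$
is solvable in the local signs exactly when the global signs satisfy all equations at $y$. It has the form \eqref{Phi} with $D=\Lambda\cdot16^{O(k)}$. ~~\bl

\section{Proofs of the lower bounds}
\subsection{Proof of Theorem \ref{T2}}
Take a dipole system from Lemma \ref{dip}, and let $\Omega(x):=\prod(x-x_i)$. The modulus of the polynomial $\Omega f_s$ at $x_i$ equals $w_i|\Omega'(x_i)|$ for every $s$. Choose a set $V_0$ of $B+|Y|$ new rational points, within $2^{-k^{O(1)}}$ of $x_1$, such that $|\Omega f_s|\ge\frac12w_1|\Omega'(x_1)|$ on $V_0$ for all $s$. Consider the mask
$$
V^+:=\{x_i\}\cup Y,\qquad V^-:=\{x_i\}\cup V_0,\qquad n:=2B+|Y|,
$$
$$
a_{x_i}=b_{x_i}=w_i|\Omega'(x_i)|,\qquad b_y=|\Omega(y)|\ \ (y\in Y),\qquad a_\xi=\tfrac12w_1|\Omega'(x_1)|\ \ (\xi\in V_0).
$$
Its fits have $\deg p\le B$ and a constant $q$. If the dipole system is balanced, then $(\Omega f_s,1)$ is an exact fit for some $s$.

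Conversely, let $(p,q)$ be a $\kappa$-fit, where $\kappa=1+2^{-Ck}$ and $C$ is large. If $q=0$, then $p$ has more than $B$ zeros, which is impossible. So we may take $q=1$. Then
$$
\frac p\Omega=c+\sum_i\frac{t_iw_i}{x-x_i},\qquad\kappa^{-1}\le|t_i|\le\kappa,\qquad\left|\frac p\Omega\right|\le\kappa\ \mbox{ on }Y .
$$
For $s_i:={\rm sign}\,t_i$ this gives $|c+f_s|\le2$ on $Y$. So a frustrated system has no $\kappa$-fit.

Apply Lemma \ref{mask} and put $\theta:=(1+\kappa)\delta/2$, so that $\kappa\delta^2\le\theta^2<\kappa^2\delta^2$. Then $\Delta_n(E)\le\theta^2$ exactly in the balanced case. The partition problem in Lemma \ref{dip} is NP-hard \cite{Karp}, which proves part 1.

For part 2, start from a formula and put $\varepsilon:=\kappa-1$. Then $N=k^{O(1)}$ and $\log(1/\varepsilon)=O(k)$. On these inputs both running times in the statement are $2^{o(k^2)}=2^{o(\nu)}$. By Remark \ref{decide}, either of them contradicts ETH. ~~\bl

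\subsection{Proof of Theorem \ref{T3}}
We replace each dipole by a pair of clusters with exponentially many roots, and force the roots of a cluster to switch all at once. An error in the field $f_s$ then appears in the exponent of the deviation.

{\bf 0. The mask.} Take the dipole system of a formula. Choose a power of two $\lambda=2^{-O(k)}<1$ such that the points $x_i$ and $y\in Y$ are at least $\lambda$ apart and have modulus at most $1/\lambda$, and $\lambda\le w_i\le1/\lambda$. Let $H$ be an integer multiple of $k$, to be fixed at the end. The symbols $O$ and $o$ refer to $k\to\infty$, and may depend on $H/k$. Put
$$
\kappa:=2^H,\quad g:=2^k\lambda^{-3},\quad d:=B(2g+1),\quad\rho:=2^{-4d^2},\quad\alpha:=\rho^{2g+3}.
$$
The \emph{centers} are the points $c_i^\pm:=x_i\mp e_i$, where $e_i:=Hw_i/(2g)$. We have $\sum e_i=o(\lambda)$ and $g\sum(e_i/\lambda)^3=o(1)$. Therefore, for $y\in Y$ and all $s$,
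\be\label{field}
g\sum_is_i\ln\left|\frac{y-c_i^+}{y-c_i^-}\right|=Hf_s(y)+o(1).
\ee
Let $r_0(x):=\prod_i\bigl((x-c_i^+)/(x-c_i^-)\bigr)^{g+1}$.

Each center $c$ has $g+1$ \emph{locks} $\xi=c+j\rho$, $j=1,\dots,g+1$. Call a real number $u$ \emph{forbidden} if
$$
\rho^{2g+11/4}\le|u|\le\rho^{13/4}.
$$
Divide each dyadic interval of forbidden numbers into $8\kappa^2$ equal parts, and let $\cal U$ be the set of all endpoints of the parts. For every forbidden $\zeta$ there is then $u\in\cal U$ with $|1-u/\zeta|\le1/(8\kappa^2)$.

The mask has $V^+=V^-$ and imposes the following bounds on $r=p/q$.
\begin{itemize}
\item[(a)] For each lock $\xi$ of a center $c_i^+$: $\alpha/2\le|r(\xi)|\le2\alpha$, and $\alpha/2\le|r(\xi+u)|\le1$ for all $u\in\cal U$. For the locks of $c_i^-$, the same bounds are imposed on $1/r$.
\item[(b)] $1/2\le|r|\le2$ at the $2d+1$ points $g,g+1,\dots,g+2d$.
\item[(c)] $2^{-g}\le|r|\le2^g$ at each $x_i$.
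\item[(d)] $4^{-H}\le|r/r_0|\le4^H$ at each $y\in Y$.
\end{itemize}
The number $M$ of nodes satisfies $d<M=O(d^4\kappa^2)$. We put $n:=M+d$, so fits have $\deg p,\deg q\le d$. The whole mask has size $2^{O(k)}$. Note that $dk=o(\ln(1/\rho))$, so any factor $e^{O(dk)}$ equals $\rho^{o(1)}$.

{\bf 1. A balanced system has an exact fit.} Let $\max_Y|f_s|\le1$. Consider
$$
r:=\prod_i\frac{r_i^+}{r_i^-},\qquad r_i^\pm(x):=(x-c_i^\pm)^{s_ig}\prod_{\xi\ {\rm a\ lock\ of}\ c_i^\pm}(x-\xi-\zeta_\xi).
$$
For either value of $s_i$, the factor $r_i^+/r_i^-$ has $2g+1$ zeros and $2g+1$ poles. So $r$ has degree $d$.

Let $r_1$ be this function with all $\zeta_\xi=0$. At a lock $\xi$ of $c_i^+$ we have $|r_1'(\xi)|=\rho^{g+s_ig+o(1)}$. We put $\zeta_\xi:=\alpha/|r_1'(\xi)|$. This number equals $\rho^{3+o(1)}$ if $s_i=1$, and $\rho^{2g+3+o(1)}$ if $s_i=-1$. For the locks of $c_i^-$ we use $1/r_1$ in place of $r_1$.

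At a lock of $c_i^+$ all other roots are at distance at least $\rho/2$. Hence
$$
|r(\xi+u)|=\alpha\,|1-u/\zeta_\xi|\,(1+o(1)),\qquad|u|\le\rho^3 .
$$
For $u\in\cal U$, the ratio $|u/\zeta_\xi|$ either is at most $\rho^{1/5}$, or lies between $\rho^{-1/5}$ and $\rho^{-2g}$. This gives (a), and the locks of $c_i^-$ are symmetric. At the nodes in (b)--(d),
$$
\ln|r(x)|=\sum_i(g+1+s_ig)\ln\left|\frac{x-c_i^+}{x-c_i^-}\right|+o(1).
$$
This is $o(1)$ at the nodes (b). It is $o(g)$ at each $x_i$, where the $i$-th term vanishes. The bound (d) follows from \eqref{field}, since $\ln4>1$.

{\bf 2. The roots of a $\kappa$-fit.} Now let $(p,q)$ be any $\kappa$-fit, and let $r=p/q$. At each node, $p$ and $q$ either both vanish or both do not. Since $M>d$, neither is identically zero. The product $pq$ has at most $2d$ roots, counted with multiplicity. We give the roots of $p$ the sign $+$ and those of $q$ the sign $-$, without cancelling common roots. Then
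$$
\ln|r(x)|=C_0+\sum_z\pm\ln\frac{|x-z|}{1+|z|},\qquad
\ln\frac{|x-z|}{1+|z|}=\ln\min(1,|x-z|)+O(k)
$$
for $|x|\le2^{O(k)}$. One of the nodes (b) is at distance at least $1/2$ from all roots. Hence $C_0=O(dk)$.

Let $D_c$ be the open disc of radius $\frac12\min e_i=2^{-O(k)}$ about a center $c$. These discs are disjoint. We claim:

\emph{If $D_c$ contains at most $2g+1$ roots, then it contains exactly $2g+1$, and all of them lie within $\sqrt\rho$ of $c$. Their signs add up to $g+1\pm g$ if $c=c_i^+$, and to $-(g+1\pm g)$ if $c=c_i^-$.}

By symmetry let $c=c_i^+$. The roots outside $D_c$ contribute $O(dk)$ to $\ln|r|$ at a lock $\xi$ of $c$. If $\xi$ is not a root, condition (a) therefore gives
\be\label{depth}
\sum_{z\in D_c}\pm\log_\rho|\xi-z|=2g+3+o(1).
\ee
All the logarithms here are positive. Let $D_\xi$ be the open disc of radius $\rho/2$ about $\xi$; these $g+1$ discs are disjoint. For $z\in D_c\setminus D_\xi$, the numbers $|\xi-z|$ and $\max(\rho,|z-c|)$ differ by a factor $O(g)$. Thus
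$$
\log_\rho|\xi-z|=\omega(z)+O(k/d^2),\qquad\omega(z):=\log_\rho\max(\rho,|z-c|)\in[0,1].
$$
These errors add up to $o(1)$.

Every $D_\xi$ contains a root of $p$. Otherwise $\xi$ would not be a root, and the left side of \eqref{depth} would be at most $2g+1+o(1)$. Since $2(g+1)>2g+1$, some $D_\xi$ contains exactly one root of $pq$. It is a root $\xi+\zeta$ of $p$, and it is real by symmetry. Also $\zeta\ne0$, because $q(\xi)\neq0$. For $u\in\cal U$ we get
$$
r(\xi+u)/r(\xi)=(1-u/\zeta)(1+o(1)).
$$
By (a), the modulus of this ratio is at least $1/(4\kappa^2)$ for a $\kappa$-fit. So $\zeta$ is not forbidden, that is,
$$
\log_\rho|\zeta|<13/4\qquad\mbox{or}\qquad\log_\rho|\zeta|>2g+11/4 .
$$
Pick one root of $p$ in each of the other $g$ small discs. Together they contribute $g+o(1)$ to \eqref{depth}. At most $g$ roots of $D_c$ remain besides these and $\xi+\zeta$. For the remaining roots,
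$$
\left|\sum\pm\omega(z)\right|=\bigl|g+3-\log_\rho|\zeta|\bigr|+o(1)\ge g-\tfrac14-o(1).
$$
As $0\le\omega\le1$, there are exactly $g$ of them, all of one sign, and each has $\omega\ge1/2$. The claim is proved.

So each of the $2B$ discs $D_c$ contains at least $2g+1$ roots. This exhausts the total of $2d$. Hence the claim applies to every disc, there are no other roots, and $\deg p=\deg q=d$. At the nodes (c) and (d) we obtain
\be\label{macro}
\ln\left|\frac{r(x)}{r_0(x)}\right|=C+g\sum_i\bigl(s_i\ln|x-c_i^+|-s_i'\ln|x-c_i^-|\bigr)+o(1),
\ee
with a constant $C$ and signs $s_i,s_i'$ satisfying $\sum(s_i-s_i')=0$.

{\bf 3. The two clusters of a pair agree.} Put $t_i:=s_i-s_i'$. Evaluate \eqref{macro} at $x_j$ and divide by $g$. Since $\ln|r_0(x_j)|=o(g)$ and $\ln2<1$, condition (c) gives
$$
\Bigl|C/g+t_j\ln e_j+\sum_{i\ne j}t_i\ln|x_j-x_i|\Bigr|\le1 .
$$
Multiply by $t_j$ and sum. As $\sum t_j=0$, we get
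$$
\sum_jt_j^2\ln e_j+\sum_{i\ne j}t_it_j\ln|x_i-x_j|\ge-\sum_j|t_j| .
$$
Now spread each charge $t_j$ uniformly over the circle of radius $\lambda/2$ about $x_j$. The logarithmic energy of a compactly supported signed measure of total mass zero is nonnegative \cite[Lemma I.1.8]{ST}. Here this says
$$
\sum_jt_j^2\ln(\lambda/2)+\sum_{i\ne j}t_it_j\ln|x_i-x_j|\le0 .
$$
Hence $\sum t_j^2\ln(\lambda/(2e_j))\le\sum|t_j|$. Since $e_j=o(\lambda)$, all $t_j$ vanish.

{\bf 4. The gap.} With $s'=s$, formulas \eqref{macro} and \eqref{field} and condition (d) give
$$
|C+Hf_s(y)|\le H\ln8+o(1),\qquad y\in Y .
$$
The oscillation of $f_s$ on $Y$ is therefore at most $2\ln8+o(1)<5$. So for large $k$ a frustrated system has no $\kappa$-fit.

Lemma \ref{mask} turns the mask into a filter problem of size $N=2^{O(k)}$. It has $m=2M\le2^{C_1k}\kappa^2$ bands, where $C_1$ does not depend on $H$. Fix $H/k$ so large that $2\gamma H\ge C_1k+1$. Then $m^{1-\gamma}\le\kappa^2/2$, and any constant is also below $\kappa^2/2$ for large $k$. By Remark \ref{decide}, an algorithm as in the theorem would decide satisfiability in time $2^{o(k^2)}=2^{o(\nu)}$, contrary to ETH. ~~\bl

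\section{Conclusion}
The choice of a nearly optimal Stiefel class is a problem of quasi-polynomial complexity. It never needs an exponential enumeration, and under ETH it cannot be done in polynomial time even with a large loss in the deviation.

Two questions remain open. For a fixed accuracy our bounds $N^{\log N}$ and $N^{\log^2N}$ do not meet; the exponent in Theorem \ref{T1} is shown to be sharp only by inputs with very small $\varepsilon$. Also, our hard examples have extremely narrow bands and extremely small deviations. They do not exclude a polynomial approximation scheme when all bands and gaps have comparable widths. The constants in Theorem \ref{T1} are large, and we make no claim about the practical speed of the algorithm.

\end{document}
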